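# Larger Sketches Can Hurt: Tight Bounds for Frequent Directions on Multinomial Logistic Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

The EOFD-MLogB algorithm of He et al. (2026) compresses the Hessian of a multinomial logistic bandit with $K+1$ outcomes by a block version of frequent directions (FD). Its confidence radius and regret bound grow with the accumulated sketching error. We ask whether, on a given stream, a larger sketch has a smaller error. It need not. For $K\le m$, raising the sketch size from $m$ to $m+1$ multiplies the error by $\Theta(K)$ in the worst case. For classical FD, which inserts one vector at a time, enlarging the sketch never more than doubles the error, and the error is guaranteed not to increase exactly when the size is at least doubled. We also compare the two updates at equal size: the block update can be $\Theta(K)$ times better or $\Theta(\sqrt K)$ times worse. The standard FD analysis bounds these ratios only by $O(m+K)$. The upper bounds come from a potential function that couples two runs, and the lower bounds come from an instability of the block update.

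## 1 Introduction

In a multinomial logistic bandit (MLogB) (Amani and Thrampoulidis, 2021), a learner plays $x_t\in\mathbb R^d$ and observes one of $K+1$ outcomes. Outcome $k\ge1$ has probability $[\sigma(W_*x_t)]_k$, where $W_*\in\mathbb R^{K\times d}$ is unknown and $[\sigma(z)]_k=e^{z_k}/(1+\sum_ie^{z_i})$. Second-order algorithms such as OFUL-MLogB (Zhang and Sugiyama, 2023) accumulate the rank-$K$ matrices
$$G_t=\nabla\sigma(W_{t+1}x_t)\otimes x_tx_t^\top,\qquad \nabla\sigma=\operatorname{diag}(\sigma)-\sigma\sigma^\top. \tag{1}$$

EOFD-MLogB (He et al., 2026) replaces their sum by an FD sketch of rank $m$. It inserts all of $G_t$ and then shrinks the sketch once. The total shrinkage $\rho_{1:T}$ enters the confidence radius and the regret bound through the factor $\Delta_T=1+\rho_{1:T}/\lambda$, where $\lambda$ is the regularization parameter.

He et al. propose choosing $m$ adaptively so as to control $\Delta_T$. This raises a more basic question. *Does a larger sketch reduce $\rho_{1:T}$? And does shrinking once per block reduce it, compared with shrinking after every vector?* Both answers are yes for diagonal streams. The usual error bound also improves with $m$, but it does not order the errors of two actual runs.

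We show that both answers are no, and we determine the worst-case ratios up to constants. Let $\rho^{\rm blk}_m$ and $\rho^{\rm seq}_m$ be the errors of the block rule and the one-vector-at-a-time rule at size $m$. Let $h=\min\{K,m\}$ and $1\le j\le m$.

| Ratio on the same stream | Bound from the standard analysis | Worst case (this paper) |
|---|---|---|
| $\rho^{\rm blk}_{m+j}/\rho^{\rm blk}_m$ | $(m+K)/(j+1)$ | $\Theta(1+h/j)$ |
| $\rho^{\rm seq}_{m+j}/\rho^{\rm seq}_m$ | $(m+1)/(j+1)$ | below $2$; for $K=1$, above $1$ exactly when $j<m$ |
| $\rho^{\rm blk}_m/\rho^{\rm seq}_m$ | $m+1$ | $\Theta(\sqrt h)$ |
| $\rho^{\rm seq}_m/\rho^{\rm blk}_m$ | $m+K$ | $\Theta(K)$ |

The upper bounds hold for all positive semidefinite updates of rank at most $K$. The lower bounds use only Hessians of the form (1). Our bounds also give a remedy. When $m+K\le d$, the sequential rule with $K-1$ extra directions has the same order of cost as the block rule. Its error is at most twice that of either rule at any size up to $m$.

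**Notations.** For symmetric $X$, $\lambda_i(X)$ is the $i$-th largest eigenvalue, and $X=X_+-X_-$ is the decomposition into positive and negative parts. Matrices are padded with zeros when an index exceeds the dimension. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

## 2 Related Work

We first describe the two update rules, and then earlier comparisons of this kind.

### 2.1 MLogB and EOFD-MLogB

To *shrink* a positive semidefinite matrix $X$ at size $m$ is to replace it by
$$(X-\delta I)_+,\qquad \delta=\lambda_{m+1}(X).$$
We call $\delta$ the *cost* of the shrink. The *error* of a run is the sum of its costs. Both rules below start from $X=0$.

- The **block rule** adds $G_t$ to $X$ and shrinks. This is Algorithm 1 of He et al. (2026), and its error $\rho_m^{\rm blk}$ is their $\rho_{1:T}$.
- The **sequential rule** writes $G_t=\sum_{k=1}^Kg_{t,k}g_{t,k}^\top$ and shrinks after adding each term. For (1), the $g_{t,k}$ can be taken from an eigendecomposition of $\nabla\sigma$.

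The rules coincide when $K=1$, and we then write $\rho_m$. The regret bound of He et al. is $\tilde O(\Delta_T(Kd\ln\Delta_T+m)\sqrt T)$.

### 2.2 Matrix Sketching and Frequent Directions

The sequential rule is the original FD algorithm (Liberty, 2013; Ghashami et al., 2016), which extends the counting algorithm of Misra and Gries (1982). FD has been used in linear bandits (Kuzborskij et al., 2019; Chen et al., 2020; Wen et al., 2024) and in preconditioning (Yang et al., 2026). These works control the error through the spectral tail. That argument gives the middle column of the table (see Appendix A). Desai et al. (2015) compare FD variants experimentally. We know of no earlier study of the worst-case ratio between two FD runs.

In paging, a larger cache can cause more faults. This is Belady's anomaly (Belady et al., 1969), and for the first-in-first-out policy the ratio is unbounded (Fornai and Iványi, 2010). The second bound in Theorem 1(a) is modeled on the paging bound of Sleator and Tarjan (1985). Our potential function builds on the standard distance estimate for two paths reflected in a convex set (Tanaka, 1979), here the positive semidefinite cone.

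## 3 Comparing Sketches of the MLogB Hessian

Our upper bounds need one assumption.

**Assumption 1.** Both runs receive the same finite stream $G_t=\sum_{k=1}^Kg_{t,k}g_{t,k}^\top$, $t=1,\dots,T$. The vectors $g_{t,k}$ are arbitrary.

We write $M_t=G_1+\dots+G_t$. A *Hessian stream* is a stream of the form (1), for some actions and parameter matrices.

### 3.1 Obstacles to Monotonicity

**The diagonal case.** Let $U=X+\rho I$, where $\rho$ is the error so far. A step replaces $U$ by $\max\{U+G,\ \lambda_{m+1}(U+G)\}$, with the maximum taken eigenvalue by eigenvalue. The new error is $\lambda_{m+1}(U+G)$. On diagonal matrices this is the SpaceSaving form of the Misra–Gries algorithm (Agarwal et al., 2013). The map is entrywise increasing in $U$ and decreasing in $m$, and shrinking only raises $U$. By induction, neither a larger sketch nor a postponed shrink can hurt.

**Rotating directions.** For general matrices this argument fails, because $\max\{\cdot,c\}$ is not operator monotone. Two sketches that hold different masses in one direction are rotated by different amounts when an update arrives. A later update can then lie in the range of one sketch while raising the rank of the other.

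**Contrast between the rules.** A block can rotate $K$ directions for the cost of one shrink. The stream can then charge the other sketch for these $K$ misalignments one at a time. This widens the gap between the masses, so the process can be repeated at a larger scale. The sequential rule pays for each rotation separately.

### 3.2 Sequential FD for Matrix-Valued Updates

The sequential rule needs only one factorization in dimension $Kd$ per round.

> **Algorithm 1: Sequential FD in a reduced basis**
>
> **Input:** size $\bar m$, sketch $V\Lambda V^\top$, error $\rho$, vectors $g_1,\dots,g_K$.
> 1. Compute an orthonormal basis $Q$ for the columns of $[V,g_1,\dots,g_K]$, and set $C=Q^\top V\Lambda V^\top Q$.
> 2. For $k=1,\dots,K$: add $(Q^\top g_k)(Q^\top g_k)^\top$ to $C$, shrink $C$ at size $\bar m$, and add the cost to $\rho$.
> 3. Let $(U,\Lambda)$ be the top $\bar m$ eigenpairs of $C$. Return $(QU,\Lambda,\rho)$.

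**Computational Complexity.** With $\bar m=m+K-1$, a round takes $O(Kd(m+K))$ space and $O(Kd(m+K)^2+K(m+K)^3)$ time. For $m+K\le d$, these are the costs of the block rule. By Lemma 1 below, Algorithm 1 satisfies the two-sided inequality of He et al. (2026, Lemma 3), from which they derive the properties of their sketch. It can therefore replace their sketch, with $\bar m$ in place of $m$.

### 3.3 Error Analysis

We begin with bounds that hold on every stream.

**Theorem 1 (Comparison).** *Under Assumption 1, for all $m,j\ge1$:*

*(a)* $\ \rho^{\rm blk}_{m+j}\le\min\Big\{2+\dfrac{K-1}{j+1},\ 1+\dfrac{m}{j+1}\Big\}\,\rho^{\rm blk}_m$.

*(b)* $\ \rho^{\rm seq}_{m+j}\le\Big(1+\sqrt{\dfrac{j}{j+1}}\Big)\rho^{\rm seq}_m$. *If $j\ge K-1$, this also holds with $\rho^{\rm blk}_m$ on the right.*

*(c)* $\ \dfrac{\rho^{\rm seq}_m}{2K}\le\rho^{\rm blk}_m\le\big(1+\min\{\sqrt{K-1},\,5\sqrt m\}\big)\rho^{\rm seq}_m$.

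Part (b) gives the guarantee for Algorithm 1:
$$\rho^{\rm seq}_{m+K-1}\le2\min_{1\le k\le m}\min\{\rho_k^{\rm blk},\rho_k^{\rm seq}\}.$$
Parts (a) and (c) cannot be improved by more than a constant factor.

**Theorem 2 (Multinomial Lower Bounds).** *There is an absolute constant $c>0$ with the following property. Let $1\le j\le m$, $h=\min\{K,m\}$ and $d\ge2m+3$. Each of the inequalities*
$$\text{(a) }\ \rho^{\rm blk}_{m+j}\ge c\Big(1+\frac hj\Big)\rho^{\rm blk}_m,\qquad\text{(b) }\ \rho^{\rm blk}_m\ge c\sqrt h\,\rho^{\rm seq}_m,\qquad\text{(c) }\ \rho^{\rm seq}_m\ge cK\rho^{\rm blk}_m$$
*holds on some Hessian stream. The stream can be chosen with $\|G_t\|_2\le1$ for all $t$, and with both errors above any prescribed number.*

Hence, for any fixed $\lambda$, ratios of the same order occur for $\Delta_T$. The construction also shows that the block rule is unstable.

**Proposition 1 (Instability).** *Let $h\ge12500$, $d\ge2m+3$ and $\varepsilon>0$. There are two Hessian streams, with updates of norm at most $1$, whose errors $\rho_m^{\rm blk}$ are arbitrarily large and differ by a factor of at least $h/1000$. The streams differ only in their first update, and by at most $\varepsilon$ in spectral norm.*

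**Remark 1 (Covariance error).** The gaps in Theorem 2(a) and (b) also occur for the true error $\|M_T-X\|_2$. This quantity is always at most $\rho$. The underlying constructions span at most $3m$ dimensions, so on them it exceeds $\rho/3$ by Lemma 1. This strict inequality survives the perturbation to a Hessian stream.

**Remark 2 (Buffered FD).** The fast implementation of FD (Ghashami et al., 2016) shrinks at size $m$ whenever a buffer of $2m+2$ rows fills. The proof of Theorem 1(c) bounds its error by $(1+\sqrt{m+1})\rho_m^{\rm seq}$. Conversely, cut each update of the construction for Theorem 2(b) into enough rows to fill the buffer. Thus buffered FD is $\Theta(\sqrt m)$ times less accurate than plain FD in the worst case, although it uses twice the memory.

**Remark 3 (Scope).** The hard streams use prescribed actions and parameter matrices, whose norms depend on the stream. We do not claim that EOFD-MLogB generates them, so Theorem 2 is not a regret lower bound. We have not optimized the constants.

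In the binary case we can say exactly which enlargements are safe.

**Theorem 3 (Binary Threshold).** *Let $K=1$, $m'>m$ and $d\ge2m+1$. Then $\rho_{m'}\le\rho_m$ holds on every Hessian stream if and only if $m'\ge2m$.*

## 4 A Numerical Example

The smallest case of Theorem 3 can be checked by hand. Split $\mathbb R^5$ orthogonally into a line spanned by $e_0$ and two planes. In plane $i$ take unit vectors $e_i,v_i$, with $\langle e_1,v_1\rangle^2=1/5$ and $\langle e_2,v_2\rangle^2=1/10$.

First insert $750\,e_ie_i^\top$ for $i=0,1,2$. The sketch of size 2 pays $750$ and becomes empty. The remaining updates span only two directions, so $\rho_2=750$. The sketch of size 3 has paid nothing so far, and continues as follows.

| Update | Nonzero eigenvalues before shrinking | Cost |
|---|---|---|
| $900\,v_1v_1^\top$ | $1200,\ 750,\ 750,\ 450$ | $450$ |
| $480\,v_2v_2^\top$ | $750,\ 540,\ 300,\ 240$ | $240$ |
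| $2125\,v_1v_1^\top$ | $2550,\ 300,\ 85,\ 60$ | $60$ |
| $666\,v_2v_2^\top$ | $2490,\ 888,\ 25,\ 18$ | $18$ |

In the last two rows, the squared sine between the retained direction and the update is $1/5$ and $1/10$, respectively. The total is $\rho_3=768>\rho_2$.

## 5 Conclusion

The sketching error of EOFD-MLogB is not monotone in the sketch size. For $K\le m$, one extra direction can raise it by a factor of $\Theta(K)$, and the block update can be $\Theta(\sqrt K)$ times worse than the sequential one. The sequential update limits the increase to a factor of $2$, and doubling its size never hurts. It is therefore the safer basis for choosing $m$ adaptively.

The best constant in Theorem 1(b) remains open. So does the analogue of Theorem 3 for the block rule with $K>1$, where $m'\ge2m+K-1$ is sufficient by (2) below.

## References

- P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.
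- S. Amani and C. Thrampoulidis. UCB-based algorithms for multinomial logistic regression bandits. *NeurIPS*, 2021.
- L. A. Belady, R. A. Nelson, and G. S. Shedler. An anomaly in space-time characteristics of certain programs running in a paging machine. *Communications of the ACM*, 12(6), 1969.
- C. Chen, L. Luo, W. Zhang, Y. Yu, and Y. Lian. Efficient and robust high-dimensional linear contextual bandits. *IJCAI*, 2020.
- A. Desai, M. Ghashami, and J. M. Phillips. Improved practical matrix sketching with guarantees. arXiv:1501.06561, 2015.
- P. Fornai and A. Iványi. FIFO anomaly is unbounded. *Acta Universitatis Sapientiae, Informatica*, 2(1), 2010.
- M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016.
- L. He, Y.-J. Zhang, S. Yang, and L. Zhang. Efficient multinomial logistic bandit via frequent directions. arXiv:2606.11968, 2026.
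- I. Kuzborskij, L. Cella, and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. *AISTATS*, 2019.
- E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
- J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2(2), 1982.
- D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2), 1985.
- H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9, 1979.
- D. Wen, H. Yin, X. Zhang, and Z. Wei. Matrix sketching in bandits: Current pitfalls and new framework. arXiv:2410.10258, 2024.
- S. Yang, Y. Wan, Y. Wang, and L. Zhang. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792, 2026.
- Y.-J. Zhang and M. Sugiyama. Online (multinomial) logistic bandit: Improved regret and constant computation cost. *NeurIPS*, 2023.

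## Appendix A. Properties of the Two Rules

The first lemma is standard (Ghashami et al., 2016).

**Lemma 1.** *Run either rule at size $m$. Put $k=K$ for the block rule and $k=1$ for the sequential rule. If round $t$ takes $X$ to $X'$ at total cost $\delta$, and $\rho$ is the error after that round, then $\operatorname{rank}X'\le m$ and*
$$X'\preceq X+G_t\preceq X'+\delta I,\qquad 0\preceq M_t-X'\preceq\rho I,\qquad (m+1)\rho\le\operatorname{tr}(M_t-X')\le(m+k)\rho.$$

*Proof.* A shrink of cost $\delta'$ acts on a matrix of rank at most $m+k$. The part it removes has eigenvalues in $[0,\delta']$, and at least $m+1$ of them equal $\delta'$. Sum over the shrinks. ∎

We can now derive the middle column of the table. Let $A$ and $B$ be final sketches of sizes $m+j$ and $m$, with errors $\alpha$ and $\beta$. Let $\tau=\sum_{i>m}\lambda_i(M_T)$. Taking the trace in an eigenbasis of $M_T$ gives $(m+j+1)\alpha\le\operatorname{tr}(M_T-A)\le m\alpha+\tau$. Since $B\preceq M_T$ has rank at most $m$, we also have $\tau\le\operatorname{tr}(M_T-B)$. Therefore
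$$(j+1)\alpha\le(m+k)\beta, \tag{2}$$
where $k$ refers to the rule that produced $B$.

**Lemma 2 (Padding).** *The errors of any stream at sizes $m$ and $m+j$ can be reproduced at sizes $m+p$ and $m+j+p$, using $p$ more dimensions.*

*Proof.* First insert $p$ new orthogonal directions, each with mass above $2\operatorname{tr}M_T$. This costs nothing. The original error is at most $\operatorname{tr}M_T$, so these directions remain the top $p$ eigenvectors throughout. The rest of the sketch evolves as before. ∎

## Appendix B. Theorems in Section 3

### B.1 Preliminary

**Coupling two runs.** Let $A$ be a sketch of size $m+j$ with $j\ge0$, and let $B$ be a sketch of size $m$. Put $K_A=K$ if $A$ uses the block rule and $K_A=1$ otherwise. Define $K_B$ likewise, and let $N=m+j+1$.

Insert the terms $g_{t,k}g_{t,k}^\top$ one at a time into both sketches. After each insertion, $B$ shrinks if its rule requires it, and then $A$ does. We view a shrink as the path $(X-\tau I)_+$ for $0\le\tau\le\delta$. Except at finitely many points, its derivative is $-P$, where $P$ projects onto the current range. The rank $r$ of $P$ satisfies
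$$0\le r-N\le K_A-1\quad\text{for }A,\qquad -j\le r-N\le K_B-1-j\quad\text{for }B. \tag{3}$$
Let $\alpha,\beta$ be the running errors of $A,B$, and let $\alpha_t,\beta_t$ be their values after round $t$. Define
$$Y=B-A,\qquad s=\alpha-\beta,\qquad \Phi=\|Y\|_F^2-2s\operatorname{tr}Y+Ns^2.$$
Initially $\Phi=0$, and insertions do not change it.

**Planar streams.** Fix $j\ge0$ and $n\ge12500$, and put
$$q=n(j+1),\qquad\phi=\sqrt{500/n}\le1/5.$$
Consider the $q$ planes $e_k\otimes\mathbb R^2$, split into $n$ groups of $j+1$ planes. To *feed* mass $\nu$ in a unit direction $v$ to a set $I$ of planes is to insert
$$\nu\sum_{k\in I}e_ke_k^\top\otimes vv^\top.$$
The mass may be divided into any finite number of consecutive *installments*, each of which is one round.

A sketch is *thin* if it is a direct sum of one rank-one matrix $\mu uu^\top$ per plane, and these matrices agree within each group. We call $\mu uu^\top$ a *particle* of mass $\mu>0$ and direction $u$. If $j\ge1$, a thin sketch may contain one more rank-one term, orthogonal to all the planes.

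Let unit vectors $u,v$ make an angle $\theta\le\pi/4$. The eigenvalues $\lambda_\pm$ of $\mu uu^\top+\nu vv^\top$ have sum $\mu+\nu$ and product $\mu\nu\sin^2\theta$. Since $\nu\le\lambda_+\le\mu+\nu$,
$$\frac{\mu\nu}{\mu+\nu}\sin^2\theta\le\lambda_-\le\nu\sin^2\theta. \tag{4}$$
Adding the traceless parts shows that $\lambda_+-\lambda_-=|\nu+\mu e^{2i\theta}|$. It also shows that the top eigenvector lies between $v$ and $u$, at angle $\frac12\arg(\nu+\mu e^{2i\theta})$ from $v$. Moreover,
$$\tfrac12\arg(\nu+\mu e^{2i\theta})\le\frac{\mu}{\mu+\nu}\,\theta\qquad\text{if }\mu\le\nu. \tag{5}$$
To see this for $\theta>0$, let $a$ be the argument and let $b=2\theta-a$. Then $\nu\sin a=\mu\sin b$, so $a\le b$ and $a/b\le\sin a/\sin b=\mu/\nu$.

### B.2 Proof for Theorems

Lemmas 3–7 are stated and proved in Section B.3.

**Proof for Theorem 1.** We use the coupling above. By (2), $\beta_t=0$ implies $\alpha_t=0$. We may therefore assume $\alpha_T>\beta_T>0$.

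*Part (b).* In both cases $K_A=1$ and $K_B-1-j\le0$. Lemma 3 gives $(j+1)(\alpha_T-\beta_T)^2\le j\beta_T^2$, which is the claim.

*Part (a), first bound.* Let $1+y$ be the largest value of $\alpha_t/\beta_t$ over rounds with $\beta_t>0$. While $B$ shrinks in round $t$, the sketch $A$ has not yet shrunk in that round. Hence $s=\alpha_{t-1}-\beta\le y\beta$, and so $2\int_0^{\beta_t}s_+\,d\beta\le y\beta_t^2$.

Apply Lemma 3 at a maximizing round. With $w=(K-1)/(j+1)$, it gives $y^2\le1+w+wy$. This reads $(y+1)(y-1-w)\le0$, so $1+y\le2+w$.

*Part (a), second bound.* Suppose a round takes $A,B$ to $A',B'$ at costs $\delta_A,\delta_B$. Put $C=A-B$ and $C'=A'-B'$. Let $P$ project onto the top $N$ eigenvectors of $A+G_t$, and let $Z=C'+\delta_AP$.

The matrix $A'+\delta_AP\preceq A+G_t$ has rank at most $N$, so $Z$ has at most $N$ positive eigenvalues. By Lemma 1, $Z\preceq C+\delta_BI$. Weyl's inequalities give
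$$\operatorname{tr}Z_+\le\operatorname{tr}C_++N\delta_B.$$
Similarly, $C'\succeq Z-\delta_AI$ has at most $m$ negative eigenvalues, so $\operatorname{tr}C'_-\le\operatorname{tr}Z_-+m\delta_A$. Since $\operatorname{tr}C'=\operatorname{tr}Z-N\delta_A$, we obtain
$$\operatorname{tr}C'_+\le\operatorname{tr}Z_+-(j+1)\delta_A\le\operatorname{tr}C_++N\delta_B-(j+1)\delta_A.$$
Summing over rounds gives $(j+1)\alpha_T\le N\beta_T$.

*Part (c), left inequality.* Take $j=0$, $K_A=1$ and $K_B=K$. Since $s_+\le\alpha_T$, Lemma 3 gives $(\alpha_T-\beta_T)^2\le2(K-1)\alpha_T\beta_T$. Hence $\alpha_T\le2K\beta_T$.

*Part (c), right inequality.* Take $j=0$, $K_A=K$ and $K_B=1$. Lemma 3 gives $(\alpha_T-\beta_T)^2\le(K-1)\beta_T^2$.

For the bound in terms of $m$, let $t$ be the first round with $\alpha_t\ge\beta_T$. By Lemma 1, this round costs $A$ at most $\lambda_{m+1}(M_t)\le\beta_T$. At the end of the round we thus have $\alpha_t\le2\beta_T$, so
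$$0\le s\le2\beta_T,\qquad-\beta_TI\preceq Y\preceq2\beta_TI.$$
The matrix $Y$ has at most $m$ eigenvalues of each sign. Therefore
$$\Phi\le\big(4m+5m+4(m+1)\big)\beta_T^2\le17m\beta_T^2.$$
From then on $s\ge0$, so $\Phi$ does not increase, by (3) and (6). By (7), $(\alpha_T-\beta_T)^2\le17m\beta_T^2$. ∎

**Proof for Theorem 2.** We build streams of updates $D\otimes xx^\top$ with $D\succeq0$ diagonal. Each construction allows arbitrary installments, and its errors do not depend on how the updates are factored. We can therefore scale the stream up, divide it into updates of norm at most $1/2$, and apply Lemma 7. The planes use two feature coordinates, one more coordinate $f$ is auxiliary, and padding uses at most $m$.

*Bounded ratios.* Insert $m+j+1$ orthogonal directions of unit mass, one after another, where $0\le j\le m$. Both rules have error $1$ at both sizes $m$ and $m+j$. For small enough $c$, this proves (a) when $\lfloor h/(j+1)\rfloor<12500$, and (b) when $h<12500$.

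*Part (a).* Let $n=\lfloor h/(j+1)\rfloor\ge12500$. By Lemma 2, we may let $A$ have size $q+j$ and $B$ have size $q$. The stream has four stages.

1. Feed mass $1$ in a direction $u$ to all planes. Then insert mass $1$ along $e_1\otimes f$. The sketch $B$ pays $1$ and becomes empty. The sketch $A$ pays nothing and is thin.
2. Feed mass $10$ to all planes in the direction $v$ at angle $\phi$ clockwise from $u$. This is free for $B$. By Lemma 4, the particles of $A$ now have mass in $[10,11]$. They lie counterclockwise from $v$ at the angle $\theta=\frac12\arg(10+e^{2i\phi})$. Since $\sin2\theta\ge(\sin2\phi)/11$, we have $\phi/18\le\theta\le\phi$.
3. Apply Lemma 5 with $L=10$. This is free for $B$, whose particles end with mass $20$. Those of $A$ end with mass in $[10,16]$. The pair is now in the state $\mathcal S(20)$ of Lemma 6.
4. Apply Lemma 6 repeatedly.

Let $\Sigma$ be the sum of the scales $L$ used in stage 4. Then $\alpha_T\ge\Sigma/2$ and $1\le\beta_T\le1+\phi^2\Sigma/2$. Once $\Sigma\ge2/\phi^2$,
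$$\frac{\alpha_T}{\beta_T}\ge\frac1{2\phi^2}=\frac n{1000}\ge\frac{1+h/j}{5000}.$$

*Part (b).* Use the planar setting with groups of one plane and $n=q=h\ge12500$. By Lemma 2, we may take both sizes to be $h$. Feed mass $1$ in a direction $u$ to all planes, and then insert $h^{-1}\sum_{k\le h}e_ke_k^\top\otimes ff^\top$.

The sequential rule discards each rank-one piece of the second update in full. These pieces have total mass $1$, so it pays $1$ and becomes empty. The block rule pays $1/h$ and keeps particles of mass $\mu=1-1/h$.

Next feed mass $L=1/\phi$ to all planes, in a direction $v$ at angle $\pi/4$ from $u$. All planes are identical, so each shrink of the block rule subtracts a multiple of the identity in each plane. Its particles end with mass $|L+i\mu|\ge L$, at angle $\frac12\arctan(\mu\phi)\in[\phi/18,\phi]$ from $v$. By Lemma 5, further feeds in direction $v$ cost it at least $L/2=\sqrt{h/2000}$.

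All feeds in direction $v$ lie in one $h$-dimensional subspace, so they are free for the sequential rule. Its error remains $1$.

*Part (c).* Insert $m$ orthogonal directions of mass above $2K$, none involving $f$, and then insert $I_K\otimes ff^\top$. The block rule pays $1$, and the sequential rule pays $K$. ∎

**Proof for Proposition 1.** Take $j=0$ and $n=q=h$, and assume $\varepsilon\le1/2$. The first update feeds all planes in a common direction, with mass $\varepsilon$ for $B$ and $4\varepsilon/5$ for $A$. Insert the padding directions next. No cost has been incurred, and the pair is in state $\mathcal S(\varepsilon)$.

Now apply Lemma 6 repeatedly, in installments of norm at most $1/2$. Both errors tend to infinity, and their ratio is at least $1/\phi^2=h/500$. Apply Lemma 7 to both streams with the same $\zeta$. ∎

**Proof for Theorem 3.** If $m'\ge2m$, the claim follows from (2) with $k=1$.

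Now let $m'=m+j$ with $1\le j<m$. By Lemma 2, it suffices to treat $m=j+1\ge2$, so that $m'=2m-1$. Every matrix $gg^\top$ is a binary Hessian, obtained with $W=0$ and $x=2g$.

Split $\mathbb R^{2m+1}$ orthogonally into planes $E_1,\dots,E_m$ and a line $E_{m+1}$. Choose a unit vector $e_i\in E_i$ for each $i$. With unit vectors $v_i\in E_i$ specified below, the stream has three passes:
$$e_ie_i^\top\ \ (i=1,\dots,m+1),\qquad3v_iv_i^\top\ \ (i=1,\dots,m),\qquad v_iv_i^\top\ \ (i=1,\dots,m).$$
The smaller sketch pays $1$ in the first pass and becomes empty. The other passes span $m$ dimensions, so $\rho_m=1$.

For the larger sketch, call the error so far the *level*. Define the *expiry* of a positive eigenvalue as its value plus the level. Shrinking preserves the expiries of the eigenvalues that survive. Whenever the rank reaches $2m$, the level rises to the smallest expiry.

*Choice of the vectors.* We choose $0<\ell_1<\dots<\ell_m<\ell_{m+1}=1$, and pick $v_i$ so that the second pass leaves $E_i$ with smaller expiry $\ell_i$. The first $m-1$ updates of that pass arrive at level $0$. The last of them brings the rank to $2m$, so the $m$-th arrives at level $\ell_1$.

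As the angle between $e_i$ and $v_i$ runs over $(0,\pi/2)$, the smaller expiry takes every value strictly between the current level and $1$. So such a $v_i$ exists. The top eigenvector $u_i$ in $E_i$ has expiry at least $3$. It is not parallel to $v_i$, because $e_i$ is neither parallel nor orthogonal to $v_i$.

Hence the smaller eigenvalue $c_i$ of $u_iu_i^\top+v_iv_i^\top$ on $E_i$ is positive. It depends only on $\ell_1$ and $\ell_i$. We may therefore choose the $\ell_i$ in order so that
$$\ell_{i+1}+c_i>1\qquad(i=1,\dots,m).$$

*The third pass.* We claim that just before its $i$-th update:

- the level is $\ell_{i+1}$;
- the range misses exactly one dimension in $E_i$ and one in $E_{i+1}$;
- all expiries in $E_1,\dots,E_{i+1}$ exceed $1$, and for $k>i+1$ the smallest expiry in $E_k$ is $\ell_k$.

This holds for $i=1$, because the last update of the second pass brings the rank to $2m$ and raises the level to $\ell_2$.

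Suppose the claim holds for $i$. The mass along $u_i$ is at least $2$, so after the update both eigenvalues in $E_i$ are at least $c_i$. Their expiries exceed $1$, and the rank is again $2m$. If $i<m$, the level rises to $\ell_{i+2}$, and the claim holds for $i+1$. If $i=m$, all $2m$ expiries exceed $1$. Hence $\rho_{2m-1}>1=\rho_m$. ∎

### B.3 Useful Lemmas

**Lemma 3 (Potential).** *In the coupling of Section B.1, if $\alpha_t\ge\beta_t$, then*
$$(j+1)(\alpha_t-\beta_t)^2\le(j+K_A-1)\beta_t^2+2(K_B-1-j)_+\int_0^{\beta_t}s_+\,d\beta.$$

*Proof.* While $A$ shrinks, we have $\dot Y=P$, $\dot s=1$ and $(I-P)A=0$. While $B$ shrinks, we have $\dot Y=-P$, $\dot s=-1$ and $(I-P)B=0$. Differentiating gives
$$\dot\Phi=\begin{cases}-2\operatorname{tr}((I-P)B)-2s(r-N)\ \le\ -2s(r-N)&\text{while $A$ shrinks,}\\ -2\operatorname{tr}((I-P)A)+2s(r-N)\ \le\ 2s(r-N)&\text{while $B$ shrinks.}\end{cases} \tag{6}$$

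While $A$ shrinks, (3) gives $\dot\Phi\le2(K_A-1)(\beta_t-\alpha)_+$. Integrating over $\alpha$ contributes at most $(K_A-1)\beta_t^2$.

While $B$ shrinks, (3) and $-s\le\beta$ give $\dot\Phi\le2j\beta+2(K_B-1-j)_+s_+$. Integrating over $\beta$ contributes at most $j\beta_t^2$ plus the integral term. So after round $t$, $\Phi$ is at most the right side of the claim.

At that time $s\ge0$, and $Y\preceq B$ has at most $m$ positive eigenvalues. A positive eigenvalue $y$ contributes $y^2-2sy\ge-s^2$ to $\Phi$. Every other eigenvalue contributes at least $0$. Hence
$$\Phi\ge(N-m)s^2=(j+1)s^2. \tag{7}$$
∎

In Lemmas 4–6, $A$ follows the block rule at size $q+j$.

**Lemma 4 (One Feed).** *Let $A$ be thin, with all particle masses above $2\nu\phi^2$. Feed mass $\nu$ in direction $v$ to a union of groups whose particles are within angle $\phi$ of $v$. Then $A$ stays thin, and the cost $\delta$ is at most $\nu\phi^2$. Moreover:*

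1. *An unfed particle keeps its direction and loses mass $\delta$.*
2. *A fed particle of mass $\mu$ at angle $\theta$ from $v$ ends with mass in $[\mu+\nu-2\delta,\ \mu+\nu-\delta]$. It stays on the same side of $v$, at angle at most $\frac12\arg(\nu+\mu e^{2i\theta})$.*
3. *If all fed particles equal $\mu uu^\top$, they end as $\mu uu^\top+\nu vv^\top-\delta I_2$, and $\delta$ is the smaller eigenvalue of $\mu uu^\top+\nu vv^\top$.*

*Proof.* We use induction over the installments. By (4), an installment of mass $\epsilon$ creates a second eigenvalue of at most $\epsilon\phi^2$ in each fed plane. The earlier installments cost at most $\nu\phi^2$ in total, so the top eigenvalue of every plane exceeds $\nu\phi^2$.

Let $\delta'$ be the largest second eigenvalue. It has multiplicity at least $j+1$. It is exceeded by $q$ eigenvalues, or possibly by $q+1$ if $j\ge1$. It is therefore eigenvalue number $q+j+1$. The shrink costs $\delta'$ and leaves a thin sketch.

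A fed mass changes by $\epsilon-\lambda_--\delta'$, where $0\le\lambda_-\le\delta'$. An unfed mass falls by $\delta'$. Summing proves the claims about cost and mass.

Represent a fed particle by $z=\mu e^{2i\theta}$, where we may assume $\theta>0$. An installment replaces $z$ by $\gamma(z+\epsilon)$, with $\gamma=(\lambda_+-\delta')/(\lambda_+-\lambda_-)\in(0,1]$. Thus $\operatorname{Im}z$ stays positive and never increases, while $\cot\arg z$ grows by $\epsilon/\operatorname{Im}z$. The final cotangent is at least $(\mu\cos2\theta+\nu)/(\mu\sin2\theta)$, which proves the angle bound.

If the fed particles are identical, each shrink subtracts $\delta'I_2$ in their planes. The final matrix has rank one, so item 3 follows. ∎

**Lemma 5 (Charging for Misalignment).** *Let $A$ be thin. Suppose each particle has mass at least $L$ and makes an angle in $[\phi/18,\phi]$ with $v$. Then one can feed mass $L$ in direction $v$ to every plane, in an order that costs $A$ at least $L/2$. The sketch stays thin, and each mass grows by an amount in $[0,L/2]$. Each direction moves toward $v$ without crossing it.*

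*Proof.* Feed the groups one at a time until the cost reaches $L/2$. Then feed all remaining groups together.

Each feed costs at most $L\phi^2\le0.04L$, so the running cost never exceeds $0.58L$. All masses therefore stay at least $0.42L>2L\phi^2$, and Lemma 4 applies to every feed.

While the running cost is below $L/2$, the next group has mass above $L/2$ and its original direction. By Lemma 4(3) and (4), feeding it costs at least
$$\frac L3\sin^2\frac\phi{18}\ge\frac{L\phi^2}{1000}=\frac L{2n}.$$
So the cost reaches $L/2$ within $n$ feeds. Each particle receives mass $L$, and loses between $L/2$ and $0.62L$. ∎

**Lemma 6 (Amplification).** *Let $B$ follow the block rule at size $q$. Say that $(A,B)$ is in state $\mathcal S(L)$ if:*

- *$B$ consists of $q$ particles of mass $L$ with a common direction $v$;*
- *$A$ is thin, its particle masses lie in $[L/3,\,4L/5]$, and their directions lie counterclockwise from $v$ at angles in $[0,\phi]$.*

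*Then some sequence of feeds leads from $\mathcal S(L)$ to $\mathcal S(L')$ with $2.96L\le L'\le3L$. It costs $A$ at least $L/2$, and it costs $B$ exactly $L(1-\cos\phi)\le L\phi^2/2$.*

*Proof.* Feed mass $L$ to all planes in the direction $w$ at angle $\phi$ counterclockwise from $v$. Apply Lemma 4(3) to $B$, with groups of one plane. It pays $L(1-\cos\phi)$. Its particles end with mass $2L\cos\phi$, along the bisector $v'$ of $v$ and $w$.

By Lemma 4 and (5), each particle of $A$ ends clockwise from $w$ at an angle of at most $4\phi/9$. It therefore lies counterclockwise from $v'$ at an angle in $[\phi/18,\phi/2]$. Its mass lies in $[L,1.8L]$.

Now apply Lemma 5 with direction $v'$. This costs $A$ at least $L/2$. It is free for $B$, whose masses become $L'=L+2L\cos\phi\in[2.96L,3L]$. The masses of $A$ end in $[L,2.3L]\subseteq[L'/3,\,4L'/5]$. Its directions remain counterclockwise from $v'$ and within angle $\phi$ of it. ∎

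**Lemma 7 (Realization by Hessians).** *Consider a finite stream of updates $D_t\otimes x_tx_t^\top$, with $D_t\succeq0$ diagonal and $x_t\ne0$. It is a limit of Hessian streams whose block errors converge to its block error. If its sequential error does not depend on the factorization, the sequential errors converge as well.*

*Proof.* For small $\zeta>0$, put $p_k=\zeta((D_t)_{kk}+\zeta)$ for $k\ge1$, and $p_0=1-\sum_{k\ge1}p_k>0$. Define
$$z_k=\ln(p_k/p_0),\qquad x=x_t/\sqrt\zeta,\qquad W=zx^\top/\|x\|_2^2.$$
Then $\sigma(Wx)=p$, and
$$\nabla\sigma(Wx)\otimes xx^\top=\zeta^{-1}\big(\operatorname{diag}(p)-pp^\top\big)\otimes x_tx_t^\top\longrightarrow D_t\otimes x_tx_t^\top\qquad(\zeta\to0).$$
A shrink and its cost are continuous functions of the matrix, so the block errors converge. The factors $g_{t,k}$ stay bounded, and each of their limit points is a factorization of the limiting stream. This gives the claim for the sequential rule. ∎
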